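# Distinguishable Policies: Sample Size and Design for Learning Long-Term Effects in Micro-Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

A micro-randomized trial (MRT) measures long-term effects relative to its own randomization policy, but the policy eventually deployed is usually a different one. We ask how many participants are needed to learn about a whole class of policies when the design can be chosen. The distal outcome is bounded, and no Markov, mixing or outcome model is assumed. The governing quantity is $M$, the number of policies that can be told apart from one participant's record. For $N$ policies and a fixed accuracy, every design needs order $M$ participants to estimate all policy values. A sequence of $k$ trials succeeds with order $kN^{1/k}M$, up to a logarithmic factor and a constant change in the threshold defining $M$. The exponent $1/k$ cannot be improved. Under mild further conditions, the same quantity governs selecting the best policy and estimating the distal causal excursion effect under each policy. For logistic policies with $d$ bounded coefficients and bounded features over $T$ decision points, one trial with participant-specific coefficients estimates each value with mean squared error $O(T^{d/2}/n)$, for every covariate process. When the Fisher information per decision point has a nonsingular deterministic limit, this rate is optimal among all designs, and we find the exact constant. We also give an asymptotically minimax single trial for every class of deterministic policies.

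## 1 Introduction

An MRT randomizes each participant at hundreds of decision points in order to improve a digital intervention (Klasnja et al., 2015). Most analyses concern short-term responses (Boruvka et al., 2018). Qian (2025) introduced the distal causal excursion effect (DCEE) for an outcome measured at the end of the study. The DCEE changes one treatment and leaves all others to the trial's policy, so its estimator needs no product of inverse probabilities.

This also ties the DCEE to one protocol, a feature of excursion effects stressed by Guo et al. (2021). Qian's example on user burden shows that the effect changes with the randomization probability. The paper leaves open how to handle other reference policies and how to learn a policy with the best long-term outcome. Wolf et al. (2026) developed efficient estimators for parametric stochastic policies. They control unstable weights by tilting the target toward the trial's policy, which changes the estimand.

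We treat both questions as problems of design and prove three groups of results for a bounded outcome.

1. For any finite class and any covariate process, the number of distinguishable policies bounds the required sample size from both sides. At fixed accuracy, the bounds agree up to logarithmic factors and a constant change in threshold. The lower bound covers adaptive designs that know the covariate process. The upper bound is attained without that knowledge.
2. Using only $k$ successive trials for $N$ policies costs a factor $N^{1/k}$, and this exponent is sharp.
3. One trial suffices for two important families. For bounded $d$-parameter logistic policies, order $T^{d/2}$ participants estimate each value to a fixed accuracy. Under an information condition this is necessary, whereas an MRT run at one fixed parameter needs exponentially many. For deterministic classes we find the exact first-order minimax risk.

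Mixture sampling and its link to universal coding have been used before to obtain upper bounds (Owen and Zhou, 2000; Peshkin and Mukherjee, 2001). The closest results on sample complexity are those of Jia et al. (2023) and Amortila et al. (2024a,b), which we compare with ours in Remarks 1 and 2.

Section 2 sets up the problem. Section 3 treats general classes, and Section 4 treats single trials. Section 5 gives a design calculation, and Section 6 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Distinguishable Policies

### 2.1 Notation: Policies and Designs

At decision point $t\le T$ we observe covariates $X_t$ and assign $A_t\in\{0,1\}$. The covariates include an eligibility indicator $I_t$, and $A_t=0$ whenever $I_t=0$. Write $H_t=(X_1,A_1,\dots,X_t)$ and call $Z=(H_T,A_T)$ the *record*. The distal outcome is $Y\in[0,1]$. To avoid measurability questions, covariates take values in countable sets. No bound depends on the sizes of these sets.

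A policy $D$ specifies probabilities $p_t^D(a\mid H_t)$ that respect eligibility. Put
$$L_D(Z)=\prod_{t=1}^T p_t^D(A_t\mid H_t).$$
We call $D$ *$\kappa$-positive*, for $\kappa>0$, if $p_t^D(1\mid H_t)\in[\kappa,1-\kappa]$ whenever $I_t=1$. Probability and expectation under $D$ are $P_D$ and $E_D$, and $\mathbb P_n$ is a sample mean.

A *design* for $n$ participants may base each assignment on everything observed so far, including other participants' outcomes. A *trial* is a cohort whose policies are fixed, possibly at random, before the cohort starts. In a *program of $k$ trials*, each trial may be planned from all earlier data.

### 2.2 Estimands and the Number of Distinguishable Policies

The value of $D$ is $V(D)=E_D(Y)$. Let $D_{t,1}$ and $D_{t,0}$ follow $D$ except at $t$, where they set $A_t=I_t$ and $A_t=0$. The marginal DCEE with reference policy $D$, and its time average, are
$$\tau_D(t)=V(D_{t,1})-V(D_{t,0}),\qquad \beta(D)=T^{-1}\sum_t\tau_D(t).$$
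These are Qian's estimands when $D$ is the trial's policy. Given a class $\mathcal D$, the *regret* of a recommended policy $\widehat D$ is $\sup_{D\in\mathcal D}V(D)-V(\widehat D)$. We do not require $\widehat D\in\mathcal D$.

**Definition.** For $\eta\in(0,1]$, let $M_\eta$ be the supremum of the integers $M$ for which there are distinct $D_1,\dots,D_M\in\mathcal D$ and disjoint sets of records $B_1,\dots,B_M$ with
$$P_{D_j}(B_j)\ge\eta\quad\text{for all }j.$$

Thus an observer of one record can name the policy in use with probability at least $\eta$. The number $M_\eta$ depends on the class and the covariate process, but not on the outcome. In the following examples everyone is always eligible, there are no other covariates, and $\eta\le1/2$ is fixed.

**Example 1 (Constant probability).** For policies with one treatment probability in $[0.2,0.8]$, $M_\eta\asymp\sqrt T$.

**Example 2 (Front-loaded support).** Qian's analysis of HeartSteps suggests prompting more in the early part of a study. For all schedules $3/4\ge p_1\ge\dots\ge p_T\ge1/4$, $\log M_\eta\asymp T^{1/3}$.

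**Example 3 (Unrestricted timing).** For all schedules with $p_t\in\{0.4,0.6\}$, $T^{-1}\log M_\eta$ converges to the capacity of a binary symmetric channel, about $0.0201$ nats.

### 2.3 Causal Assumptions and Identification

The following is assumed throughout.

**Assumption 1.** Participants' potential covariates and outcomes are independent and identically distributed. There is no interference, consistency holds, and each treatment is randomized given the data observed so far.

The data law is then determined by the design and two objects that do not depend on it. The *covariate process* $\nu$ gives the law of each $X_t$ given the participant's past. The *outcome law* gives the law of $Y$ given $Z$. Both are unrestricted, and every such pair is compatible with Assumption 1.

Suppose each participant follows a policy drawn from a distribution $w$, and write $E_w$ for the resulting expectation. Define
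$$L_w=\int L_D\,w(dD),\qquad W_D=\frac{L_D}{L_w},\qquad U_t^D=\frac{I_t(2A_t-1)}{p_t^D(A_t\mid H_t)}.$$

**Lemma 2.1.** If $L_w>0$ wherever $L_D>0$, then $W_D$ is the density of $P_D$ with respect to the trial's law, and $V(D)=E_w(W_DY)$. If $D$ is also $\kappa$-positive, then $\tau_D(t)=E_D(U_t^DY)=E_w(W_DU_t^DY)$.

The denominator of $W_D$ averages over all policies that could have been drawn. Using only the participant's own randomization probabilities would bring back the unstable weights.

## 3 Sample Size for a General Policy Class

We begin with a limit that applies to every design.

**Theorem 3.1 (Lower bound).** Fix $\nu$, $\mathcal D$ and $\eta$, and put
$$\delta=\frac{\eta}{16}\min\Big\{1,\sqrt{M_\eta/(3n)}\Big\}.$$
Consider any design and analysis with $n$ participants, both allowed to depend on $\nu$.

(a) For some outcome law and some $D\in\mathcal D$, the error in estimating $V(D)$ is at least $\delta$ with probability at least $3/8$.

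(b) The same holds for $\tau_D(t)$, if all policies are $\kappa$-positive and everyone is eligible at $t$.

(c) If $M_\eta\ge16/\eta$, then for some outcome law the regret is at least $\delta$ with probability at least $3/8$.

Part (b) shows that the simplicity of the DCEE depends on keeping the trial's own reference policy. Transporting even one DCEE across a class meets the same barrier as evaluating whole policies.

The following program nearly attains the bound. Each trial recruits only for the policies that earlier trials could not evaluate.

> **Algorithm 1: A program of $k$ trials with $m$ participants each**
>
> Let $|\mathcal D|=N<\infty$. Choose $\gamma\in(0,1/10]$ and $\alpha\in(0,1)$. Set $\Lambda=\log\{2kN(T+2)/\alpha\}$, $K=m\gamma^2/(3\Lambda)$ and $\mathcal D_1=\mathcal D$. Repeat for $j=1,\dots,k$, stopping if $\mathcal D_j$ is empty.
>
> **Stage 1:** Give each of $m$ new participants an independent policy drawn uniformly from $\mathcal D_j$. For $D\in\mathcal D_j$, compute $W_D$ for this mixture and put $\overline W_D=W_D1(W_D\le K)$.
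>
> **Stage 2:** Retire each $D$ with $\mathbb P_m\overline W_D\ge1-3\gamma$. Report $\widehat V(D)=\mathbb P_m(\overline W_DY)$ and, for $\kappa$-positive $D$, $\widehat\tau_D(t)=\mathbb P_m(\overline W_DU_t^DY)$. The remaining policies form $\mathcal D_{j+1}$.

**Theorem 3.2 (Upper bound).** For every covariate process and outcome law, the following hold together with probability at least $1-\alpha$.

(a) Every retired policy has $|\widehat V(D)-V(D)|\le5\gamma$. If it is $\kappa$-positive, then also $\max_t|\widehat\tau_D(t)-\tau_D(t)|\le5\gamma/\kappa$.

(b) If $m>24N^{1/k}M_\gamma\Lambda/\gamma^2$, then every policy is retired, and a maximizer of $\widehat V$ has regret at most $10\gamma$.

The algorithm uses neither $\nu$ nor $M_\gamma$. If the cohorts are too small, some policies remain unevaluated, but the reported estimates stay valid.

Let $n^\star(\epsilon)$ be the smallest sample size at which some design, knowing $\nu$, estimates all values within $\epsilon$ with probability at least $2/3$ under every outcome law. Take $\eta=32\epsilon$ in Theorem 3.1. Take $\gamma=\epsilon/10$, $\alpha=1/3$ and $k=\lceil\log_2N\rceil$ in Theorem 3.2. For $N\ge2$ and $\epsilon\le1/32$, this gives
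$$M_{32\epsilon}\ \le\ n^\star(\epsilon)\ \le\ C\epsilon^{-2}M_{\epsilon/10}\log^2(NT),\tag{1}$$
with a universal constant $C$.

Each trial with a distal outcome takes a full follow-up period, so the number of trials matters. The next result shows that the exponent $1/k$ is necessary, even for a class that has few distinguishable policies under *every* covariate process.

**Theorem 3.3 (The cost of few trials).** For each $\zeta\in(0,1)$ there are $\kappa>0$, $r<\infty$ and, for every $T$, a class of $N=2^T$ $\kappa$-positive policies with the following properties. The covariates are binary and everyone is always eligible.

(a) For every $\nu$ and $\eta$, $M_\eta\le2T(2/\eta)^{r+1}$.

(b) Fix $k$, and let $T$ be a sufficiently large multiple of $k$. For every program of $k$ trials with at most $N^{(1-\zeta)/k}/8$ participants in total, some $\nu$ and outcome law give regret at least $1/5$ with probability at least $3/8$. The same holds for the error in some policy value.

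For this class, a fixed number of trials needs exponentially many participants, while $T$ trials need only polynomially many. The proof also covers cohorts that move through the decision points together and pool their covariates in real time.

**Remark 1 (Differences between $M_\eta$ and coverability).** Amortila et al. (2024a,b) obtain upper bounds for adaptive exploration under coverability conditions, using truncated density ratios. At the level of records, the basic coverability coefficient is at least $\sum_z\max_DP_D(z)$. This can be exponentially larger than $M_\eta$. For the class in Theorem 3.3, with $X_{t+1}=A_t$, the sum is at least $\{2(1-\kappa)\}^T$. Our upper bound instead relates coverage to code size, in the spirit of Han and Verdú (1993), and this is what allows a matching lower bound.

**Remark 2 (Differences between $M_\eta$ and spanning capacity).** Jia et al. (2023) characterize worst-case learning of deterministic classes in Markov decision processes when a simulator is available. They also show that their spanning capacity does not suffice without one. Our bounds concern stochastic policies and outcomes that may depend on the whole record. They hold for each covariate process separately and need no simulator. There is no conflict with their negative result, because we count records and they count states.

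## 4 Optimal Designs with a Single Trial

### 4.1 Logistic Policies

Let $f_t=f(t,H_t)\in\mathbb R^d$ be known features with $\|f_t\|\le1$. They may depend on past treatments in any way. Consider
$$p_t^\theta(1\mid H_t)=I_t\operatorname{expit}(\theta^\top f_t),\qquad\theta\in\Theta,$$
where $\Theta$ is compact and convex, has nonempty interior, and lies in $\{\|\theta\|\le R\}$. Wolf et al. (2026) study policies of this form. They are $\kappa$-positive with $\kappa=\operatorname{expit}(-R)$.

> **Algorithm 2: An MRT with random coefficients**
>
> **Stage 1:** At enrollment, draw $\theta_i$ independently from a density $w$ on $\mathbb R^d$. Randomize participant $i$ by the policy $\theta_i$ throughout.
>
> **Stage 2:** With $\overline U_\theta=T^{-1}\sum_tU_t^\theta$, compute
> $$\widehat V(\theta)=\tfrac12+\mathbb P_n\{W_\theta(Y-\tfrac12)\},\qquad\widehat\beta(\theta)=\mathbb P_n\{W_\theta\overline U_\theta(Y-\tfrac12)\}.$$
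> Recommend a maximizer of $\widehat V$ over $\Theta$.

**Theorem 4.1.** Let $w=N(0,R^2d^{-1}\mathrm{Id})$ and $\Gamma_T=[e\{1+R^2T/(4d^2)\}]^{d/2}$. For every covariate process, outcome law and $\theta\in\Theta$, both estimators are unbiased, and
$$\operatorname{Var}\widehat V(\theta)\le\frac{\Gamma_T}{4n},\qquad\operatorname{Var}\widehat\beta(\theta)\le\frac{\Gamma_T}{4\kappa(1-\kappa)nT}.$$
For $T\ge2$, the expected regret is at most $C\sqrt{T^{d/2}\log T/n}$, where $C$ depends only on $d$ and $R$.

A lower bound requires that all $d$ coefficients affect the treatments. With $p_t=p_t^\theta(1\mid H_t)$, put $J_T(\theta)=\sum_tp_t(1-p_t)f_tf_t^\top$. We now let the covariate process and features depend on $T$, keeping $\Theta$ fixed.

**Assumption 2.** There is a continuous, positive definite, nonrandom matrix function $\mathcal I$ on $\Theta$ such that $J_T(\theta)/T\to\mathcal I(\theta)$ in $P_\theta$-probability, uniformly over $\Theta$.

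This holds, for example, if $(I_t,f_t)$ is an exogenous stationary ergodic process with $E(I_tf_tf_t^\top)$ positive definite. It places no restriction on the outcome. Write
$$\mathrm{Vol}=\int_\Theta\sqrt{\det\mathcal I(\theta)}\,d\theta.$$
Below, worst cases are taken over outcome laws and, for estimation, over $\theta\in\Theta$. Designs may depend on $\nu$.

**Theorem 4.2 (Optimality).** Suppose Assumption 2 holds. Parts (a) and (b) hold for some $c>0$, all large $T$ and all $n$.

(a) For $\eta\le3/4$, $cT^{d/2}\le M_\eta\le\Gamma_T/\eta$. Put $\rho=\min(1,T^{d/2}/n)$. Every design has worst-case mean squared error at least $c\rho$ for $V(\theta)$ and $c\rho/T$ for $\beta(\theta)$. Its worst-case expected regret is at least $c\sqrt\rho$.

(b) Every single trial has worst-case expected regret at least $c\min(1,T^{d/2}\log T/n)^{1/2}$.

(c) If $T\to\infty$ and $n/T^{d/2}\to\infty$, the minimax mean squared error for $V(\theta)$, over all designs and estimators, is
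$$\{1+o(1)\}\,\frac{\mathrm{Vol}}{4n}\Big(\frac{T}{4\pi}\Big)^{d/2}.\tag{2}$$
Algorithm 2 comes within any fixed factor greater than one of (2), using a suitable approximation to Jeffreys' density $\sqrt{\det\mathcal I}/\mathrm{Vol}$.

(d) Suppose everyone follows the same $\theta_0\in\Theta$. For each other $\theta\in\Theta$ there is $c'>0$ such that, if $n\le e^{c'T}$, every estimator of $V(\theta)$ has mean squared error at least $1/4-o(1)$ for some outcome law.

**Remark 3 (Relation to universal coding).** The weight bound behind Theorem 4.1 is due to Kakade and Ng (2004). Jeffreys' prior plays a parallel role in minimax redundancy (Clarke and Barron, 1994; Yagli et al., 2018). Part (c) shows that no other estimator, and no adaptation to outcomes, improves on the resulting constant.

### 4.2 Deterministic Policies

Let $\mathcal D$ be any nonempty class of deterministic policies. For a full record $z$, put $G(z)=1$ if some policy in $\mathcal D$ agrees with all its treatments, and $G(z)=0$ otherwise. For shorter records, define
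$$G(h)=\max_x\{G(h,x,0)+G(h,x,1)\}.$$
Let $G$ be the value at the empty record. It is the largest number of records that $\mathcal D$ can generate under a deterministic covariate process. Consider the randomization rule
$$P(A_t=a\mid H_t=(h,x))=\frac{G(h,x,a)}{G(h,x,0)+G(h,x,1)}.\tag{3}$$
This is the contextual form (Liu et al., 2024) of Shtarkov's (1987) coding distribution, used here as a design.

**Theorem 4.3.** Under (3), the estimator $\tfrac12+\mathbb P_n\{W_D(Y-\tfrac12)\}$ has mean squared error at most $G/(4n)$ for every $\nu$, outcome law and $D\in\mathcal D$. For every design and estimator, the worst-case mean squared error over these choices is at least
$$\frac{G}{4(\sqrt n+\pi\sqrt G)^2}.$$

One trial is therefore minimax as $n/G\to\infty$, in contrast with Theorem 3.3.

**Remark 4 (Hard and soft thresholds).** Suppose the rules are time-invariant functions of $X_t$ with Littlestone dimension $\lambda$. Then $G\le\sum_{i\le\lambda}\binom Ti$ if $\lambda$ is finite (Ben-David et al., 2009), and $G=2^T$ otherwise. Thresholds on a rational-valued covariate have $\lambda=\infty$. In the worst case, one hard threshold thus needs exponentially many participants, while one bounded logistic coefficient needs order $\sqrt T$.

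## 5 Application

We give a design calculation at the scale of HeartSteps; no data are reanalyzed. That trial had 210 decision points, about 80% eligibility and treatment probability $0.6$ (Qian, 2025). For illustration, suppose 168 fixed decision points are eligible.

For the policy with probability $0.2$, the usual weights in such a trial have second moment
$$(0.2^2/0.6+0.8^2/0.4)^{168}\approx2\times10^{37}.$$

Now divide the study into $d$ equal periods, each with its own probability in $[0.2,0.8]$. Jeffreys' density draws these probabilities independently, with density proportional to $\{p(1-p)\}^{-1/2}$. Relative to a trial of a single policy, the leading term in (2) inflates the variance by
$$\Big\{2\arcsin(0.6)\sqrt{168/(4\pi d)}\Big\}^d.$$
This is about $4.7$, $11$ and $20$ for $d=1,2,3$. The figures are asymptotic and omit effects at the edge of the parameter range. They suggest that comparing early with late support is feasible without an outcome model, provided the trial is designed for it.

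## 6 Discussion

The cost of learning long-term effects is governed by how many candidate policies one record can distinguish. For logistic policies of fixed dimension with bounded coefficients and features, a single extra randomization at enrollment makes this cost polynomial in the number of decision points.

Three limitations remain. First, (1) is a statement at fixed accuracy. Its two sides use different thresholds and differ by factors in $\epsilon$ and $\log(NT)$. Second, the lower bounds allow arbitrary outcome laws, so a credible outcome model may permit a smaller trial. Third, the constant in (2) is asymptotic, and its design uses $\mathcal I$. We have not studied finite-sample performance by simulation.

## Supplementary Materials

### A Details for the Examples and Proof of Lemma 2.1

Example 1 is Theorem 4.2(a) with $f_t=1$. In Example 3, $M_\eta$ is the largest code with maximal error $1-\eta$ for a binary symmetric channel with crossover probability $0.4$. The claim is the coding theorem and its strong converse (Shannon, 1948; Wolfowitz, 1957).

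For Example 2, bounded monotone sequences have a root-mean-square $u$-net of size $e^{C/u}$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). We may take its entries in $[1/4,3/4]$. A schedule $p$ and its net point $p'$ satisfy $E_{p'}(dP_p/dP_{p'})^2\le e^{6Tu^2}$. By Cauchy–Schwarz, $P_p(B)\ge\eta$ implies $P_{p'}(B)\ge\eta^2e^{-6Tu^2}$. Thus $M_\eta\le\eta^{-2}e^{C/u+6Tu^2}$, and we take $u=T^{-1/3}$.

Conversely, form $m=\lfloor cT^{1/3}\rfloor$ blocks of length $\lfloor T/m\rfloor$, using probability $1/4$ at any remaining points. Encode a bit $b_j$ in block $j$ by the probability $3/4-(2j-2+b_j)/(4m)$. For small $c$, Hoeffding's inequality shows that the block mean recovers each bit with error probability at most $1/20$. By Markov's inequality, fewer than $m/8$ bits are wrong with probability at least $3/5$. The Gilbert–Varshamov bound gives $e^{m/8}$ words at mutual distance at least $m/4$, so $M_{1/2}\ge e^{m/8}$.

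*Proof of Lemma 2.1.* Let $\nu(z)$ be the product of the covariate probabilities along $z$. The record has probability $\nu(z)L_D(z)$ under $D$ and $\nu(z)L_w(z)$ in the trial. The outcome law is common to both. The two excursions have densities $1(A_t=I_t)/p_t^D(A_t\mid H_t)$ and $1(A_t=0)/p_t^D(A_t\mid H_t)$ with respect to $P_D$, as in Qian (2025). Their difference is $U_t^D$. ∎

### B Proof of the Lower Bound (Theorem 3.1)

We use the change-of-measure argument familiar from bandit problems. Take policies $D_j$ and sets $B_j$ as in the definition, with $M=M_\eta$. If $M_\eta=\infty$, take any $M\ge\max(3n,16/\eta)$. Put $\Delta=4\delta/\eta\le1/4$.

Under the null outcome law, $Y$ is a fair coin independent of $Z$. Let $n_j$ be the null expected number of records in $B_j$. Let $x_j$ be the null expectation of $P_{\widehat D}(B_j)$, with $x_j=0$ in parts (a) and (b). Disjointness gives $\sum_j(n_j/n+x_j)\le2$. Hence some $j$ has $n_j\le2n/M$ and $x_j\le2/M$.

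For $B\subseteq B_j$, consider the alternative $Y\mid Z\sim\mathrm{Bernoulli}\{1/2+\Delta1_B(Z)\}$. The assignment rules and covariate process are the same under both laws. By the chain rule, the Kullback–Leibler divergence from the null data law to the alternative is at most
$$-\tfrac12n_j\log(1-4\Delta^2)\le3n_j\Delta^2\le1/8.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. If an estimand differs by at least $2\delta$ between the two laws, every estimator therefore errs by at least $\delta$ with probability at least $3/8$ under one of them.

For (a), take $B=B_j$. The value of $D_j$ changes by at least $\eta\Delta=4\delta$.

For (b), take $B=B_j\cap\{A_t=a\}$, choosing $a$ so that $P_{D_j}(B)\ge\eta/2$. On $B$, $U_t^{D_j}$ has constant sign and absolute value at least one. The DCEE therefore changes by at least $\eta\Delta/2=2\delta$.

For (c), take $B=B_j$. The event $P_{\widehat D}(B_j)\ge\eta/2$ has null probability at most $4/(M\eta)\le1/4$, and so has alternative probability at most $1/2$. Outside this event, the regret under the alternative exceeds $\eta\Delta/2$. ∎

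### C Proof of the Upper Bound (Theorem 3.2)

The key step uses Shannon's random coding: policies that are poorly covered by their own mixture must contain many distinguishable ones.

**Lemma C.1.** Let $S\subseteq\mathcal D$ be finite and nonempty, let $L_S=|S|^{-1}\sum_{D\in S}L_D$, and let $b>0$. If $P_D(L_D>bL_S)\ge2\gamma$ for every $D\in S$, then $M_\gamma\ge b/8$.

*Proof.* Put $F_D=\{L_D>bL_S\}$. By Markov's inequality, each record belongs to $F_D$ for at most a fraction $1/b$ of the policies in $S$.

Draw $l=\lceil b/4\rceil$ policies $D_1,\dots,D_l$ independently and uniformly from $S$. The sets
$$B_j=F_{D_j}\setminus\bigcup_{i\ne j}F_{D_i}$$
are disjoint. Given $D_j$, the expected fraction of the $P_{D_j}$-mass of $F_{D_j}$ that is removed is at most $(l-1)/b\le1/4$. With probability at least $1/2$, at most half is removed, and then $P_{D_j}(B_j)\ge\gamma$.

Some realization therefore has at least $l/2\ge b/8$ such indices. Their policies are distinct, because a repeated policy has $B_j=\emptyset$. ∎

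*Proof of Theorem 3.2.* Condition on the trials before trial $j$. For $D\in\mathcal D_j$, consider $\overline W_D$, $\overline W_DY$ and, if $D$ is $\kappa$-positive, $\kappa\overline W_DU_t^DY$ for $t\le T$. Each is bounded by $K$ in absolute value. Each has second moment at most $K$, since $E_wW_D=1$.

By Bernstein's inequality, each sample mean differs from its expectation by more than $\gamma$ with probability at most
$$2\exp\{-m\gamma^2/(2K+4K\gamma/3)\}\le2e^{-\Lambda}.$$
There are at most $kN(T+2)$ such means. We work on the event, of probability at least $1-\alpha$, that all are accurate to within $\gamma$.

Put $u_D=P_D(W_D>K)$, so that $E_w\overline W_D=1-u_D$. A retired policy has $u_D\le4\gamma$. Truncation biases its value by at most $u_D$ and its DCEE by at most $u_D/\kappa$. This proves (a).

Every policy in $S=\mathcal D_{j+1}$ has $u_D>2\gamma$. Suppose $|S|\ge N^{-1/k}|\mathcal D_j|$. Then $L_{\mathcal D_j}\ge N^{-1/k}L_S$, so
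$$P_D(L_D>KN^{-1/k}L_S)\ge u_D>2\gamma\qquad(D\in S).$$
Lemma C.1 gives $K\le8N^{1/k}M_\gamma$, which contradicts the condition on $m$. Hence $|\mathcal D_{j+1}|<N^{-1/k}|\mathcal D_j|$ in every trial that is run, and no policy remains after $k$ trials. The regret bound follows from (a). ∎

### D Proof of the Cost of Few Trials (Theorem 3.3)

Choose $\kappa\in(0,1/4)$ so that the binary entropy of $2\kappa$, in bits, is at most $\zeta$. Define $r>1$ by $2(1-\kappa)^r=1$.

Index policies by $s\in\{0,1\}^T$. Call $D_s$ *active* at $t$ if $(X_2,\dots,X_t)=(s_1,\dots,s_{t-1})$. When active, it assigns $s_t$ with probability $1-\kappa$. Otherwise it uses a fair coin.

*Proof of (a).* Fix $\nu$. For a word $v$ of length $j\le T-1$, let $q(v)$ be the probability that a policy whose index begins with $v$ is active at $j+1$. This does not depend on the later bits, and $q(\emptyset)=1$.

Let $j\le T-2$ and fix an active history at $j+1$. Let $u_a$ be the probability that the next covariate is zero after treatment $a$. The probabilities of remaining active, when the next bit is zero or one, form the pair
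$$\big((1-\kappa)u_0+\kappa u_1,\ \ \kappa(1-u_0)+(1-\kappa)(1-u_1)\big).$$
This pair lies in the convex hull of $(1,0)$, $(0,1)$, $(\kappa,\kappa)$ and $(1-\kappa,1-\kappa)$, and hence in the unit $\ell_r$ ball. Averaging over histories gives
$$q(v0)^r+q(v1)^r\le q(v)^r.$$
Call $v$ *heavy* if $q(v)\ge\eta/2$. There are at most $(2/\eta)^r$ heavy words of each length.

Extend each heavy word by either bit and pad it with zeros. This gives at most $2T(2/\eta)^r$ representative policies. Given $s$, choose the representative formed from its longest heavy prefix and its next bit. Either the two indices are equal, or the two policies agree unless they remain active after a prefix that is not heavy. Their record laws are thus within $\eta/2$ in total variation.

Each set $B_j$ in the definition of $M_\eta$ therefore has probability at least $\eta/2$ under some representative. One representative can serve at most $2/\eta$ disjoint sets. ∎

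*Proof of (b).* Divide time into $k$ blocks of length $l=T/k$. Draw $s\in\{0,1\}^T$ and $\sigma\in\{0,1\}$ independently and uniformly. A participant *passes* a block if $A_t\ne s_t$ at no more than $2\kappa l$ of its decision points.

Set $X_1=0$. Set $X_{t+1}=s_t$ if all blocks before the one containing $t$ were passed, and $X_{t+1}=0$ otherwise. Set $Y=\sigma$ if all $k$ blocks were passed, and $Y=1/2$ otherwise. A policy that passes all blocks with probability $x$ has value $1/2+x(\sigma-1/2)$.

For $D_s$, Hoeffding's inequality gives $x\ge1-ke^{-2\kappa^2l}\ge0.9$ when $T$ is large. A policy with the wrong first bit uses fair coins from $t=2$ onward, and so has $x\le0.1$ when $T$ is large. Consequently, every recommendation has regret at least $1/5$ for at least one value of $\sigma$. Every estimate of $V(D_s)$ also errs by at least $1/5$ for at least one value of $\sigma$.

Define a reference experiment as follows. In trial $j$, replace $X_{t+1}$ by zero for all $t$ beyond block $j$, and replace every outcome by $1/2$. Use the same external randomness in both experiments. They coincide unless, in the reference experiment, a participant in some trial $j$ passes block $j$.

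Consider $t$ in block $j$ of reference trial $j$. All earlier trials, and all histories $H_t$ in the current trial, depend on $s$ only through $s_1,\dots,s_{t-1}$. Each participant's disagreements in this block are therefore independent fair coins. The probability of passing is at most $2^{-(1-\zeta)l}=N^{-(1-\zeta)/k}$. By a union bound, the experiments differ with probability at most $1/8$.

In the reference experiment, $\sigma$ is independent of $s$ and the data jointly, so each failure described above has probability at least $1/2$. Its probability in the actual experiment is at least $3/8$. The same bound must hold for some fixed $(s,\sigma)$. ∎

### E Proof of Theorem 4.1

Write $\ell(\theta)=\log L_\theta(Z)$. This function is concave, with gradient $\sum_t(A_t-p_t)f_t$ and Hessian $-J_T(\theta)$.

**Lemma E.1 (Kakade and Ng, 2004).** For the Gaussian design, $W_\theta\le\Gamma_T$ on every record and for every $\theta\in\Theta$.

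*Proof.* Put $\sigma^2=R^2/d$, $s^{-2}=\sigma^{-2}+T/(4d)$ and $Q=N(\theta,s^2\mathrm{Id})$. Since $J_T\preceq\frac14\sum_tf_tf_t^\top$, Taylor's theorem gives $\int\ell\,dQ\ge\ell(\theta)-s^2T/8$. Jensen's inequality gives $\log L_w\ge\int\ell\,dQ-\mathrm{KL}(Q\|w)$. Hence
$$\log W_\theta\le\frac{s^2T}8+\frac d2\log\frac{\sigma^2}{s^2}+\frac{ds^2+\|\theta\|^2}{2\sigma^2}-\frac d2=\frac d2\log\frac{\sigma^2}{s^2}+\frac{\|\theta\|^2}{2\sigma^2}\le\log\Gamma_T.\qquad∎$$

*Proof of Theorem 4.1.* Under $P_\theta$, the $U_t^\theta$ are martingale differences with conditional variances at most $1/\{\kappa(1-\kappa)\}$. Unbiasedness follows from Lemma 2.1. The variance bounds follow from $|Y-1/2|\le1/2$ and $E_w(W_\theta^2g^2)\le\Gamma_TE_\theta g^2$, applied with $g=1$ and $g=\overline U_\theta$.

The regret is at most $2\sup_\Theta|\widehat V-V|$. Since $\|\nabla\ell\|\le T$, the weight $W_\theta$ is $\Gamma_TT$-Lipschitz on $\Theta$. For $j\ge0$, take a net of $\Theta$ with radius $2^{-j}/(\Gamma_TT)$ and log-cardinality at most $C(\log T+j)$.

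On the coarsest net, Bernstein's inequality bounds the expected maximal error by
$$C\Big\{\sqrt{\Gamma_T\log T/n}+\Gamma_T\log T/n\Big\}.$$
Link each point of net $j\ge1$ to a nearest point of net $j-1$. The corresponding summands differ by at most $2^{-j}$. Hoeffding's inequality bounds the expected maximal error of these links by $C2^{-j}\sqrt{(\log T+j)/n}$. Sum over $j$, and use the fact that regret is at most one. ∎

### F Proof of Optimality (Theorem 4.2)

We need two lemmas. The first applies to any policy class.

**Lemma F.1.** Let $\psi(D)=E_D\{g_D(Z)Y\}$, with each $g_D$ bounded. Let $B_1,\dots,B_M$ be disjoint sets of records, let $v$ be a distribution on $\mathcal D$, and put $a_j(D)=E_D(g_D1_{B_j})$. Every design and estimator has worst-case mean squared error at least
$$\frac{\big(\sum_j\|a_j\|_{L^2(v)}\big)^2}{4(\sqrt n+\pi\sqrt M)^2}.$$

*Proof.* Let $Y$ be Bernoulli with mean $\mu_j$ on $B_j$, and with mean $1/2$ elsewhere. Then $\psi(D)$ equals $\sum_ja_j(D)\mu_j$ plus a constant. For $s\in(0,1)$, give the $\mu_j$ independent cosine-squared priors on $[(1-\sqrt s)/2,(1+\sqrt s)/2]$. Each prior has Fisher information $4\pi^2/s$.

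Under any design, the score for $\mu_j$ is a sum of martingale differences over the outcomes whose records lie in $B_j$. The information matrix is therefore diagonal. Its $j$th entry, averaged over the prior, is at most $4\bar n_j/(1-s)$, where $\bar n_j$ is the prior expected number of records in $B_j$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $a^\top\mu$ below by $a^\top F^{-1}a$, where $F$ is the averaged data information plus the prior information. The Bayes risk for $\psi(D)$ is thus at least
$$\sum_j\frac{a_j(D)^2}{\lambda_j},\qquad\lambda_j=\frac{4\bar n_j}{1-s}+\frac{4\pi^2}s.$$
The $\lambda_j$ do not depend on $D$. Average over $v$ and apply Cauchy–Schwarz to obtain $(\sum_j\|a_j\|)^2/\sum_j\lambda_j$. Finally, $\sum_j\bar n_j\le n$, and the minimum over $s$ of $n/(1-s)+\pi^2M/s$ is $(\sqrt n+\pi\sqrt M)^2$. ∎

Let $\widetilde\theta(Z)$ be the unique maximizer of $\ell$ over $\mathbb R^d$, when it exists. It is computed from one record. Records without a unique maximizer belong to none of the sets defined from $\widetilde\theta$.

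**Lemma F.2.** Suppose Assumption 2 holds and $\theta_T\to\theta$ in $\Theta$. Under $P_{\theta_T}$,
$$\ell(\theta_T+u/\sqrt T)-\ell(\theta_T)=u^\top\xi_T-\tfrac12u^\top\mathcal I(\theta)u+o_p(1)$$
uniformly for bounded $u$, where $\xi_T\Rightarrow\xi\sim N(0,\mathcal I(\theta))$. Moreover, $\sqrt T(\widetilde\theta-\theta_T)\Rightarrow N(0,\mathcal I(\theta)^{-1})$.

*Proof.* Put $\xi_T=\nabla\ell(\theta_T)/\sqrt T$. This is a martingale sum with increments bounded by $T^{-1/2}$ and predictable covariance $J_T(\theta_T)/T$. The martingale central limit theorem applies. Third directional derivatives of $\ell$ are bounded by $T$, which gives the expansion. The last claim follows from concavity and the unique maximum of the limiting quadratic (Hjort and Pollard, 1993). ∎

*Proof of Theorem 4.2(a).* Since $\operatorname{tr}J_T\le\frac14\sum_tI_t$,
$$E_\theta(T\overline U_\theta^2)\ge\frac4T\sum_tE_\theta I_t\ge\frac{16}TE_\theta\operatorname{tr}J_T(\theta).$$
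For large $T$, this is bounded away from zero uniformly in $\theta$. The fourth moment of $\sqrt T\,\overline U_\theta$ is uniformly bounded, by Azuma's inequality. The Paley–Zygmund inequality gives $c_1\in(0,1/2)$ such that $P_\theta(\sqrt T|\overline U_\theta|\ge c_1)\ge c_1$.

By Lemma F.2 and compactness, there is $b$ such that $B_\theta=\{\sqrt T\|\widetilde\theta-\theta\|\le b\}$ has $P_\theta$-probability at least $1-c_1/2\ge3/4$, for all $\theta\in\Theta$ and large $T$. Choose $M\ge cT^{d/2}$ points $\theta_j\in\Theta$ at mutual distance at least $3b/\sqrt T$. Their sets $B_{\theta_j}$ are disjoint, so $M_{3/4}\ge M$. Conversely, Lemma E.1 and disjointness give $\eta M_\eta\le\Gamma_T$.

Theorem 3.1 with $\eta=3/4$ now gives the bounds for values and regret.

For each $j$, one of the two sets $B_{\theta_j}\cap\{\pm\sqrt T\,\overline U_{\theta_j}\ge c_1\}$ has $P_{\theta_j}$-probability at least $c_1/4$. Apply Lemma F.1 to these sets, with $g_\theta=\overline U_\theta$ and $v$ uniform on the $\theta_j$. Then $\|a_j\|\ge c_1^2/(4\sqrt{TM})$, which gives the bound for $\beta$. ∎

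*Proof of (b).* Under hypothesis $j$, let $Y$ be Bernoulli with mean $1/2+\Delta1_{B_{\theta_j}}$. Regret below $\Delta/4$ requires $P_{\widehat D}(B_{\theta_j})>1/2$, which identifies $j$.

In a single trial, the law of the records does not depend on $j$. The average divergence to the fair-coin law, and hence the mutual information between a uniform $j$ and the data, is at most $4n\Delta^2/M$. Take $\Delta^2=\min\{1/4,M\log M/(16n)\}$. For $M\ge16$, Fano's inequality gives an identification error of at least $1/2$. The worst-case expected regret is therefore at least $\Delta/8$. ∎

*Proof of (c).* Let $v=\sqrt{\det\mathcal I}/\mathrm{Vol}$ on $\Theta$.

For the lower bound, fix $h>0$ and tile $\mathbb R^d$ by half-open cubes of side $h/\sqrt T$. For each cube that meets $\Theta$, take the set of records whose $\widetilde\theta$ lies in it. There are $M=O(T^{d/2})=o(n)$ such sets. Apply Lemma F.1 with $g=1$.

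Fix an interior point $\theta$, and let $j(\theta)$ index its cube. Let $\Psi_{\theta,h}(u)$ be the probability that $N(u,\mathcal I(\theta)^{-1})$ lies in $[-h/2,h/2)^d$. In the integral defining $\|a_{j(\theta)}\|^2$, write the parameter as the center of the cube plus $u/\sqrt T$. Lemma F.2 and Fatou's lemma give
$$\liminf_TT^{d/2}\|a_{j(\theta)}\|^2\ge v(\theta)\int\Psi_{\theta,h}(u)^2\,du.$$
Also, $\sum_j\|a_j\|\ge T^{d/2}h^{-d}\int_\Theta\|a_{j(\theta)}\|\,d\theta$. Fatou's lemma again yields
$$\liminf_TT^{-d/4}\sum_j\|a_j\|\ge\int_\Theta\Big\{v(\theta)\int(h^{-d}\Psi_{\theta,h})^2\,du\Big\}^{1/2}d\theta.$$
As $h\downarrow0$, $h^{-d}\Psi_{\theta,h}$ tends to the density of $N(0,\mathcal I(\theta)^{-1})$. The square of this density integrates to $(4\pi)^{-d/2}\sqrt{\det\mathcal I(\theta)}$. The right side thus has lower limit at least $(4\pi)^{-d/4}\mathrm{Vol}^{1/2}$. Lemma F.1 gives the lower bound in (2).

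For the upper bound, fix $\epsilon\in(0,1)$. Choose a continuous probability density $\tilde v$ on $\mathbb R^d$ with $\tilde v\ge(1-\epsilon)v$ on $\Theta$. Let $w$ give weight $1-\epsilon$ to $\tilde v$ and weight $\epsilon$ to the Gaussian density of Theorem 4.1. Then $W_\theta\le\Gamma_T/\epsilon$, so $T^{-d/2}W_\theta$ is uniformly bounded.

For $\theta_T\to\theta$ in $\Theta$ and any $b$,
$$\frac{T^{d/2}}{W_{\theta_T}}\ge\int_{\|u\|\le b}w(\theta_T+u/\sqrt T)\,e^{\ell(\theta_T+u/\sqrt T)-\ell(\theta_T)}\,du.$$
By Lemma F.2, the right side converges in law to $w(\theta)\int_{\|u\|\le b}e^{u^\top\xi-u^\top\mathcal I(\theta)u/2}\,du$. Use boundedness to pass to expectations, and then let $b\to\infty$. This gives
$$\limsup_TT^{-d/2}E_{\theta_T}W_{\theta_T}\le\frac{\sqrt{\det\mathcal I(\theta)}}{(2\pi)^{d/2}w(\theta)}\,Ee^{-\xi^\top\mathcal I(\theta)^{-1}\xi/2}\le\frac{\mathrm{Vol}}{(1-\epsilon)^2(4\pi)^{d/2}},$$
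because the last expectation equals $2^{-d/2}$. Compactness makes the bound uniform over $\Theta$. Finally, $\operatorname{Var}\widehat V(\theta)\le E_\theta W_\theta/(4n)$, and $\epsilon$ is arbitrary. ∎

*Proof of (d).* For all $\theta'\in\Theta$, $J_T(\theta')\succeq4\kappa(1-\kappa)J_T(\theta)$. Under $P_\theta$, the score is $O_p(\sqrt T)$. Taylor's theorem and Assumption 2 therefore give $c'>0$ such that $B=\{L_\theta\ge e^{2c'T}L_{\theta_0}\}$ has $P_\theta(B)\to1$.

On the other hand, $P_{\theta_0}(B)\le e^{-2c'T}$. For $n\le e^{c'T}$, the outcome laws $Y=0$ and $Y=1_B(Z)$ give data laws at total variation distance $o(1)$. Their values at $\theta$ differ by $1-o(1)$. ∎

### G Proof of Theorem 4.3

The number $G(h)$ is positive exactly when some policy agrees with $h$. Rule (3) keeps it positive and respects eligibility. Each assignment probability is at least $G(h,x,a)/G(h)$. These ratios telescope, so every record consistent with a policy in $\mathcal D$ has design likelihood at least $1/G$. Hence $W_D\le G$, and the unbiased estimator has variance at most $G/(4n)$.

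For the lower bound, let the covariate process always choose a maximizing $x$ in the recursion. The class then generates exactly $G$ distinct records. Take these as singleton sets, and choose one policy for each. Apply Lemma F.1 with $g=1$ and $v$ uniform on the chosen policies. Then $\sum_j\|a_j\|=\sqrt G$. ∎
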